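# Lagrange Multipliers for Localized Heat Control of the 2-D and 3-D Stationary Boussinesq Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a quadratic functional subject to the stationary Boussinesq equations, with no-slip walls, constant gravity and nonzero buoyancy, in a bounded Lipschitz domain of dimension two or three. The controls are a heat source under pointwise bounds and a Neumann flux in a closed convex set. Every local minimizer at which the bounds on the source are inactive on a set of positive measure is shown to satisfy the optimality system with cost multiplier one. This covers an unconstrained source acting on any set of positive measure. No smallness of the data and no surjectivity of the linearized equations is assumed. A planar example shows that the hypothesis on the inactive set cannot be dropped.

## 1. INTRODUCTION

This article concerns necessary optimality conditions for steady convective flows that are controlled by heating alone. For large data one control may produce several flows, and the linearized equations may be singular. The difficulty is then to show that the multiplier of the cost functional can be taken nonzero.

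In a domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, the velocity $\mathbf u$, pressure $p$ and temperature $T$ satisfy

$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\alpha T\mathbf e+\mathbf f,\qquad \nabla\cdot\mathbf u=0,\qquad -\kappa\Delta T+\mathbf u\cdot\nabla T=Q,\tag{1.1}$$

$$\mathbf u=\mathbf 0\ \text{ on }\partial\Omega,\qquad T=h\ \text{ on }\Gamma_D,\qquad \partial T/\partial\mathbf n=g\ \text{ on }\Gamma_N.\tag{1.2}$$

Here $\mathbf e$ is a constant vertical unit vector. The controls obey $Q_a\le Q\le Q_b$ and $g\in\mathcal V$, and the functional is

$$\mathcal J=\frac{\beta_1}2\int_\Omega|\nabla\times\mathbf u|^2+\frac{\beta_2}2\int_\Omega|T-T_d|^2+\frac\gamma2\int_\Omega Q^2+\frac\delta2\int_{\Gamma_N}g^2.\tag{1.3}$$

The bounds may be infinite. A free source on a set $\omega$ is obtained with $-Q_a=Q_b=\infty$ on $\omega$ and $Q_a=Q_b=0$ elsewhere.

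Control problems for stationary Boussinesq flows are treated in [1, 3, 12, 13, 15]. The closest result is that of Lee and Imanuvilov [12, Theorem 4.1]. They obtain cost multiplier one for data of any size when $d=2$ and $Q$ ranges over all of $L^2(\Omega)$. An abnormal multiplier $(\boldsymbol\xi,\Phi)$, that is, one with cost multiplier zero, then has $\Phi=0$ and $\boldsymbol\xi\cdot\mathbf e=0$ in $\Omega$. In the plane, incompressibility and the boundary condition give $\boldsymbol\xi=\mathbf 0$. For scalar semilinear equations, unique continuation excludes abnormal multipliers. Bonnans and Casas [5] showed this for controls that are free on an open set, and Vexler [17] for inactive sets of positive measure.

These arguments do not extend to our problem. In three dimensions there are many horizontal solenoidal fields with compact support. Local unique continuation from $\Phi$ alone is false even in the plane: if $\mathbf u=\mathbf 0$ and $\mathbf e=(0,1)$, then $\boldsymbol\xi=(x_2,0)$, $\Phi=0$ solves the homogeneous adjoint differential equations. The continuation theorem used in [11] observes $d-1$ velocity components as well as $\Phi$.

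We prove that, for $d=2$ and $d=3$, multipliers with cost multiplier one exist at every local minimizer for which $\{Q_a<\hat Q<Q_b\}$ has positive measure (Theorem 4.1). We do not claim that abnormal multipliers are absent. We show instead that the second variation associated with any of them has infinite negative index, whereas penalization can only produce multipliers of finite index. The index bound by penalization is due to Arutyunov [4], and oscillating variations are used in a similar way for the Goh conditions [2]. The new ingredients are a rigidity property of the adjoint equations (Proposition 2.4) and the construction of the variations by heating on a measurable set (Lemma 4.2 and Proposition 4.3).

Section 2 treats the state and adjoint equations. Section 3 formulates the control problem and shows that it has a solution. Section 4 contains the multiplier theorem, an example showing that its hypothesis cannot be dropped, and the optimality system.

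### 1.1. *Notation*

The following assumptions hold throughout.

- The domain $\Omega$ is bounded, connected and Lipschitz. The set $\Gamma_D\subset\partial\Omega$ has positive surface measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$.
- We have $\nu,\kappa,\gamma,\delta>0$, $\beta_1,\beta_2\ge0$ and $\alpha\ne0$.
- The data $\mathbf f$ and $T_d$ are in $L^2$, and $h$ is the trace of a function in $H^1(\Omega)$.
- The set $\mathcal V\subset L^2(\Gamma_N)$ is nonempty, closed and convex.
- The bounds $Q_a,Q_b:\Omega\to[-\infty,\infty]$ are measurable, and $\mathcal Q=\{Q\in L^2(\Omega):Q_a\le Q\le Q_b\}$ is nonempty.

We put

$$\mathbf V=\{\mathbf v\in\mathbf H_0^1(\Omega):\nabla\cdot\mathbf v=0\},\qquad H_D^1=\{S\in H^1(\Omega):S|_{\Gamma_D}=0\},\qquad X=\mathbf V\times H_D^1,$$

with $\|(\mathbf v,\theta)\|_X^2=\|\nabla\mathbf v\|_{L^2}^2+\|\nabla\theta\|_{L^2}^2$. The $L^2$ product is $(\cdot,\cdot)$, the symmetric gradient is $D(\mathbf v)$, and $B_r$ is the ball of radius $r$ about the origin. Elements of $L^\infty(E)$ are extended by zero.

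We use two classical facts. First, the gradient of a Sobolev function vanishes a.e. on its zero set. Second, let $1<s<\infty$. If $\boldsymbol\eta\in\mathbf W^{1,s}(B_1)$ is solenoidal and $\nu\Delta\boldsymbol\eta+\nabla\sigma=\mathbf F\in\mathbf L^s(B_1)$, then

$$\|\boldsymbol\eta\|_{W^{2,s}(B_{1/2})}+\|\nabla\sigma\|_{L^s(B_{1/2})}\le C\big(\|\mathbf F\|_{L^s(B_1)}+\|\boldsymbol\eta\|_{W^{1,s}(B_1)}\big).\tag{1.4}$$

See [8, Section IV.4]. The analogous estimate holds for the Poisson equation.

## 2. THE WEAK FORMULATION AND THE ADJOINT EQUATIONS

### 2.1. *The Weak Formulation*

Let $Y=\{(\mathbf u,T)\in\mathbf V\times H^1(\Omega):T|_{\Gamma_D}=h\}$, a translate of $X$. For $y=(\mathbf u,T)\in Y$, $c=(Q,g)$ and $\lambda=(\boldsymbol\xi,\Phi)\in X$, set

$$\langle\mathcal F(y),\lambda\rangle=\nu(\nabla\mathbf u,\nabla\boldsymbol\xi)+((\mathbf u\cdot\nabla)\mathbf u-\alpha T\mathbf e-\mathbf f,\boldsymbol\xi)+\kappa(\nabla T,\nabla\Phi)+(\mathbf u\cdot\nabla T,\Phi),$$

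$$\langle\mathcal Bc,\lambda\rangle=(Q,\Phi)+\kappa(g,\Phi)_{\Gamma_N}.$$

A source $q$ is identified with the control $(q,0)$. The weak form of (1.1)–(1.2) is

$$\mathcal F(y)=\mathcal Bc\quad\text{in }X^*.\tag{2.1}$$

The pressure, normalized to have mean zero, is recovered by de Rham's theorem and depends continuously on $y$.

For $z=(\mathbf v,\theta)\in X$ we have $\mathcal F(y+z)=\mathcal F(y)+L_yz+\mathcal N(z)$. Integration by parts gives

$$\begin{aligned}\langle L_yz,\lambda\rangle={}&\nu(\nabla\mathbf v,\nabla\boldsymbol\xi)+\kappa(\nabla\theta,\nabla\Phi)\\&-(2D(\boldsymbol\xi)\mathbf u+T\nabla\Phi,\mathbf v)-(\mathbf u\cdot\nabla\Phi+\alpha\boldsymbol\xi\cdot\mathbf e,\theta),\end{aligned}\tag{2.2}$$

$$\mathcal H_\lambda(z):=\langle\mathcal N(z),\lambda\rangle=-\int_\Omega\big(D(\boldsymbol\xi)\mathbf v\cdot\mathbf v+\theta\,\mathbf v\cdot\nabla\Phi\big).\tag{2.3}$$

The embedding $H^1\subset L^4$ is compact. Hence $\mathcal F$ is weakly sequentially continuous, and $L_y:X\to X^*$ is Fredholm of index zero. The map $y\mapsto L_y$ is norm continuous.

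**PROPOSITION 2.1.** *For each $c\in L^2(\Omega)\times L^2(\Gamma_N)$, equation (2.1) has a solution. Every solution lies in $H^2_{\rm loc}(\Omega)$ and satisfies $\|y\|_{H^1}\le C(1+\|c\|)$.*

*Proof.* Since $C_c^\infty(\Omega)$ is dense in $L^3$, for any $\varepsilon>0$ the datum $h$ has an extension $T_h\in H^1$ with $\|T_h\|_{L^3}\le\varepsilon$. Write $T=T_h+\theta$. Testing with $\mathbf u$ and with $\theta$ gives

$$\|\nabla\mathbf u\|_{L^2}\le C\big(\|\nabla\theta\|_{L^2}+\|T_h\|_{L^2}+\|\mathbf f\|_{L^2}\big),\qquad \|\nabla\theta\|_{L^2}\le C\big(\varepsilon\|\nabla\mathbf u\|_{L^2}+\|T_h\|_{H^1}+\|c\|\big),$$

with $C$ independent of $\varepsilon$. A small $\varepsilon$ yields the bound. The bound persists when all terms other than $\nu\Delta\mathbf u$ and $\kappa\Delta\theta$ are multiplied by $t\in[0,1]$, so the Leray–Schauder theorem gives a solution.

Estimate (1.4) with $s=3/2$ gives $\nabla\mathbf u\in L^3_{\rm loc}$, and with $s=2$ it then gives $\mathbf u\in H^2_{\rm loc}$. Thus $\mathbf u$ is locally bounded and $\Delta T\in L^2_{\rm loc}$. ∎

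### 2.2. *Unique Continuation for the Adjoint Equations*

Unique continuation for the Stokes system is established in [6, 14, 16]. We need a version with a coupled scalar equation and give a proof along known lines. The passage to sources in divergence form follows the idea of [9].

Let $r=|x|$ and $\varphi(r)=-\log r+r^{1/2}$, which is strictly decreasing on $(0,1)$. Put $\|w\|_a=\|r^ae^{\tau\varphi}w\|_{L^2(B_1)}$. These norms decrease as $a$ increases.

**LEMMA 2.2.** *Fix $a\in\mathbb R$. Let $w\in H^1$ and $f_0,\mathbf F\in L^2$ have compact support in $B_{1/2}\setminus\{0\}$, and let $\Delta w=f_0+\nabla\cdot\mathbf F$. Then, for $\tau\ge\tau_0(a)$,*

$$\tau\|w\|_{a+1/4}+\|\nabla w\|_{a+5/4}\le C(a)\big(\tau^{1/2}\|\mathbf F\|_{a+1}+\tau^{-1/2}\|f_0\|_{a+2}\big).\tag{2.4}$$

*Proof.* We first show that

$$\tau^{3/2}\|v\|_{a+1/4}\le C\|\Delta v\|_{a+2}\qquad\forall v\in C_c^\infty(B_1\setminus\{0\}).\tag{2.5}$$

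Put $t=-\log r$ and $\ell(t)=\tau(t+e^{-t/2})-(a+1)t$. Then $\ell''=\tau r^{1/2}/4$, and $\ell'\ge\tau/4$ for large $\tau$. Expand $e^\ell r^{(d-2)/2}v$ in spherical harmonics. A coefficient $Z(t)$ of degree $k$ contributes $\int r^{1/2}Z^2\,dt$ to $\|v\|_{a+1/4}^2$. Its contribution to $\|\Delta v\|_{a+2}^2$ is

$$\int|(\partial_t-\ell'-\mu)(\partial_t-\ell'+\mu)Z|^2dt,\qquad \mu=k+\tfrac{d-2}2\ge0.$$

Apply the identity $\int|W'-bW|^2=\int\big(W'^2+(b^2+b')W^2\big)$, first with $b=\ell'+\mu$ and then with $b=\ell'-\mu$. The displayed integral is at least $(\tau/4)^2\int\ell''Z^2dt$, which proves (2.5).

Now put $A=\|w\|_{a+1/4}$ and $\phi=r^{2a+1/2}e^{2\tau\varphi}w$. By (2.5) and the Hahn–Banach theorem, there is $v$ with $\Delta v=\phi$ in $B_1\setminus\{0\}$ and

$$\|r^{-a-2}e^{-\tau\varphi}v\|_{L^2}\le C\tau^{-3/2}A.$$

Choose $\zeta\in C_c^\infty(B_1\setminus\{0\};[0,1])$ equal to one on the supports of $w,f_0,\mathbf F$, with $|\nabla\zeta|\le C/r$ and $C$ absolute. For $\rho=\zeta r^{-a-1}e^{-\tau\varphi}$, testing with $\rho^2v$ gives

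$$\int\rho^2|\nabla v|^2\le4\int|\nabla\rho|^2v^2+2\int\rho^2|\phi v|\le C\tau^{-1}A^2.$$

Since $A^2=\int w\Delta v=\int(f_0v-\mathbf F\cdot\nabla v)$, the bound for $\tau A$ in (2.4) follows. Finally, testing the equation for $w$ with $r^{2a+5/2}e^{2\tau\varphi}w$ gives

$$\|\nabla w\|_{a+5/4}\le C\big(\tau A+\|\mathbf F\|_{a+5/4}+\tau^{-1}\|f_0\|_{a+9/4}\big).\qquad∎$$

**LEMMA 2.3.** *Let $R\le1/2$. Suppose that $U=(\boldsymbol\eta,\Phi)\in W^{2,6}(B_R)$ and $\sigma\in W^{1,6}(B_R)$ satisfy*

$$\nabla\cdot\boldsymbol\eta=0,\qquad|\nu\Delta\boldsymbol\eta+\nabla\sigma|+|\Delta\Phi|\le M(|U|+|\nabla U|).\tag{2.6}$$

*If $|U|+|\nabla U|+|\sigma|=O(r^k)$ for every $k$, then $U=0$ in a ball $B_{r_0}$, where $r_0>0$ depends only on $R$, $M$ and $\nu$.*

*Proof.* Let $2r_0<R$. Take a cutoff $\chi$ equal to one for $2\varepsilon\le r\le r_0$ and supported in $\varepsilon\le r\le2r_0$, with $|\nabla^j\chi|\le Cr^{-j}$ for $j\le2$. Write $\mathcal R$ for any quantity bounded by a constant, independent of $\tau$ and $\varepsilon$, times

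$$\tau^{1/2}\big\|r^{-2}e^{\tau\varphi}(|U|+|\nabla U|+|\sigma|)\big\|_{L^2(\operatorname{supp}\nabla\chi)}.$$

Put $\mathbf F=\nu\Delta\boldsymbol\eta+\nabla\sigma$. Then $\Delta\sigma=\nabla\cdot\mathbf F$, so

$$\Delta(\chi\sigma)=\nabla\cdot(\chi\mathbf F+2\sigma\nabla\chi)-\nabla\chi\cdot\mathbf F-\sigma\Delta\chi.$$

Lemma 2.2 with $a=0$ gives $\tau^{1/2}\|\chi\sigma\|_{1/4}\le C\|\chi\mathbf F\|_1+\mathcal R$.

Up to terms containing derivatives of $\chi$, we have $\nu\Delta(\chi\boldsymbol\eta)=\chi\mathbf F-\nabla(\chi\sigma)$ and $\Delta(\chi\Phi)=\chi\Delta\Phi$. Lemma 2.2 with $a=-3/4$ therefore gives

$$I:=\|\chi U\|_{-1/2}+\|\nabla(\chi U)\|_{1/2}\le C\big(\|\chi\mathbf F\|_1+\|\chi\Delta\Phi\|_1\big)+\mathcal R\le CMr_0^{1/2}I+\mathcal R.$$

Fix $r_0$ with $CMr_0^{1/2}\le1/2$ and let $\varepsilon\to0$. The inner part of $\mathcal R$ tends to zero by the vanishing hypothesis. Hence $\|e^{\tau\varphi}U\|_{L^2(B_{r_0})}\le C'\tau^{1/2}e^{\tau\varphi(r_0)}$. Letting $\tau\to\infty$ finishes the proof. ∎

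**PROPOSITION 2.4.** *Let $y$ solve (2.1), and let $\lambda=(\boldsymbol\xi,\Phi)\ne0$ belong to $\ker L_y^*$. Then $\lambda\in C^1(\Omega)$, $\Phi\in H^3_{\rm loc}(\Omega)$, and $D(\boldsymbol\xi)\ne0$ a.e. on $\{\Phi=0\}$.*

*Proof.* By (2.2), there is $\sigma$ such that

$$\nu\Delta\boldsymbol\xi+\nabla\sigma=-2D(\boldsymbol\xi)\mathbf u-T\nabla\Phi,\qquad\kappa\Delta\Phi=-\mathbf u\cdot\nabla\Phi-\alpha\boldsymbol\xi\cdot\mathbf e.\tag{2.7}$$

The coefficients are locally bounded. Estimate (1.4) with $s=2$ and then $s=6$ gives $\lambda\in W^{2,6}_{\rm loc}\subset C^1$ and $\sigma\in W^{1,6}_{\rm loc}$. It follows that $\Delta\Phi\in H^1_{\rm loc}$, so $\Phi\in H^3_{\rm loc}$.

Suppose that $E=\{\Phi=0,\ D(\boldsymbol\xi)=0\}$ has positive measure. Almost everywhere on $E$ we have $\nabla\Phi=0$ and $\Delta\Phi=0$. By (2.7), $\boldsymbol\xi\cdot\mathbf e$ vanishes a.e. on $E$, and so does its gradient. Place the origin at a density point of $E$ that belongs to $E$ and at which $\nabla\Phi$, $\boldsymbol\xi\cdot\mathbf e$ and $\nabla(\boldsymbol\xi\cdot\mathbf e)$ vanish.

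The first-order Taylor polynomial $\mathbf R$ of $\boldsymbol\xi$ at $0$ satisfies $D(\mathbf R)=0$ and $\mathbf R\cdot\mathbf e=0$. Subtracting such a horizontal rigid motion preserves both (2.7) and incompressibility. Thus $U=(\boldsymbol\xi-\mathbf R,\Phi)$ satisfies (2.6) locally in $\Omega$, and $U(0)=0$, $\nabla U(0)=0$.

As in the scalar argument of [7], we show that the density point is a zero of infinite order. Let $\Lambda(r)=\sup_{B_r}|\nabla U|$, which we may assume positive for all $r>0$. We claim that $\Lambda(r/2)/\Lambda(r)\to0$.

Otherwise the ratio is at least some $c>0$ along a sequence $r_n\to0$. By (1.4), the functions $U(r_nx)/(r_n\Lambda(r_n))$ are bounded in $W^{2,6}(B_{1/2})$. A subsequence converges in $C^1(\overline B_{1/2})$ to a limit $(\boldsymbol\eta_\infty,\Phi_\infty)$ whose gradient has supremum at least $c$. Since $E$ has density one at $0$, we get $\Phi_\infty=0$ and $D(\boldsymbol\eta_\infty)=0$. Hence $\boldsymbol\eta_\infty$ is affine. Its value and gradient vanish at $0$, so it is zero, a contradiction.

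Consequently $\Lambda(r)=O(r^k)$ for all $k$. The rescaled estimate (1.4) and Morrey's inequality give the same decay for $\sigma-\sigma(0)$. By Lemma 2.3, the interior $O$ of $\{U=0\}$ is nonempty. The lemma also applies at every point of $O$, with a radius that is locally uniform in $\Omega$. Thus $O$ is closed in $\Omega$, and $O=\Omega$.

We obtain $\Phi=0$ and $\|\nabla\boldsymbol\xi\|_{L^2}^2=2\|D(\boldsymbol\xi)\|_{L^2}^2=0$, contrary to $\lambda\ne0$. ∎

## 3. THE CONTROL PROBLEM AND THE EXISTENCE OF OPTIMAL SOLUTIONS

Put $\mathcal C=\mathcal Q\times\mathcal V$ and $\mathcal U_{\rm ad}=\{(y,c)\in Y\times\mathcal C:\mathcal F(y)=\mathcal Bc\}$. The control problem is

$$\min_{(y,c)\in\mathcal U_{\rm ad}}\mathcal J(y,c).\tag{3.1}$$

By an *optimal solution* we mean a local minimizer for the $H^1$ norm of $y$ and the $L^2$ norm of $c$.

**THEOREM 3.1.** *Problem (3.1) has a global minimizer.*

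*Proof.* By Proposition 2.1, $\mathcal U_{\rm ad}$ is nonempty. Along a minimizing sequence the controls are bounded, since $\gamma,\delta>0$, and therefore so are the states. A weak limit point is admissible because $\mathcal C$ is weakly closed and $\mathcal F$ is weakly sequentially continuous. It is a minimizer by weak lower semicontinuity of $\mathcal J$. ∎

## 4. THE EXISTENCE OF LAGRANGE MULTIPLIERS AND THE OPTIMALITY SYSTEM

### 4.1. *The Multiplier Theorem*

**THEOREM 4.1.** *Let $d\in\{2,3\}$ and let the assumptions of Section 1.1 hold. Let $(\hat{\mathbf u},\hat T,\hat Q,\hat g)$ be an optimal solution of (3.1) such that*

$$\operatorname{meas}\{x\in\Omega:Q_a(x)<\hat Q(x)<Q_b(x)\}>0.\tag{4.1}$$

*Then there are $(\boldsymbol\xi,\Phi,\sigma)\in\mathbf V\times H_D^1\times L^2(\Omega)$ satisfying, in the weak sense,*

$$-\nu\Delta\boldsymbol\xi-(\hat{\mathbf u}\cdot\nabla)\boldsymbol\xi+\sum_j\xi_j\nabla\hat u_j+\Phi\nabla\hat T+\beta_1\operatorname{curl}^2\hat{\mathbf u}=\nabla\sigma,\tag{4.2}$$

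$$-\kappa\Delta\Phi-\hat{\mathbf u}\cdot\nabla\Phi-\alpha\boldsymbol\xi\cdot\mathbf e+\beta_2(\hat T-T_d)=0,\qquad\frac{\partial\Phi}{\partial\mathbf n}\Big|_{\Gamma_N}=0,\tag{4.3}$$

$$(\gamma\hat Q-\Phi,Q-\hat Q)+(\delta\hat g-\kappa\Phi,g-\hat g)_{\Gamma_N}\ge0\qquad\forall(Q,g)\in\mathcal C.\tag{4.4}$$

*If $\partial\Omega\in C^2$, then also $\boldsymbol\xi\in\mathbf H^2(\Omega)$, $\sigma\in H^1(\Omega)$, $\Phi\in L^\infty(\Omega)$ and $\Delta\Phi\in L^2(\Omega)$.*

We first construct the variations used in the proof. Fix a solution $y=(\mathbf u,T)$ of (2.1). For a scalar potential $\psi$, put

$$\mathcal A\psi=\mathbf e\Delta\psi-\nabla(\mathbf e\cdot\nabla\psi),\qquad\mathcal P\psi=\kappa\Delta^3\psi-\nabla\cdot(\mathbf u\,\Delta^2\psi).$$

Direct computation shows that $\mathbf v=\mathcal A\psi$ and $\theta=-(\nu/\alpha)\Delta^2\psi$ satisfy

$$\nabla\cdot\mathbf v=0,\qquad-\nu\Delta\mathbf v-\alpha\theta\mathbf e=\nu\nabla(\mathbf e\cdot\nabla\Delta\psi),\qquad-\kappa\Delta\theta+\mathbf u\cdot\nabla\theta=\frac\nu\alpha\mathcal P\psi.\tag{4.5}$$

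The next lemma moves the source $\mathcal P\psi$ onto a given measurable set, up to a small error.

**LEMMA 4.2.** *Let $0\in\Omega$ be a density point of a measurable set $E$, and let $G$ be a ball about $0$ with $\overline G\subset\Omega$. For $\Psi\in C_c^\infty(B_1)$ put $\psi_r^0(x)=r^{2-d/2}\Psi(x/r)$. For small $r$ there are $q_r\in L^\infty(E)$ and $\psi_r\in H^6(\mathbb R^d)$, linear in $\Psi$ and supported in a fixed compact subset of $G$, such that, as $r\to0$,*

$$\|\psi_r-\psi_r^0\|_{H^2}+\big\||x|^2\Delta^2(\psi_r-\psi_r^0)\big\|_{L^2}+\|\mathcal P\psi_r-q_r\|_{H^{-1}}\to0.\tag{4.6}$$

*Proof.* Sobolev norms are taken on $\mathbb R^d$. We modify $\mathbf u$ outside $G$ so that $\mathbf u\in\mathbf H^2(\mathbb R^d)$.

*Step 1: the source.* The function $b_r=\mathcal P\psi_r^0$ is supported in $B_r$ and bounded by $Cr^{-4-d/2}$. Hence $\|b_r\|_{L^2(B_r\setminus E)}=o(r^{-4})$.

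Let $\mathbb P_k$ denote the polynomials of degree at most $k$. Since $0$ is a density point, $\|P\|_{L^2(B_r)}\le2\|P\|_{L^2(B_r\cap E)}$ for all $P\in\mathbb P_3$ when $r$ is small. So there is a unique $\pi_r\in\mathbb P_3$ with

$$\int_{B_r\cap E}\pi_rP=\int_{B_r\setminus E}b_rP\qquad\forall P\in\mathbb P_3,$$

and $\|\pi_r\|_{L^2(B_r)}=o(r^{-4})$. Set $q_r=\mathbf 1_{B_r\cap E}(b_r+\pi_r)$ and $s_r=q_r-b_r$.

The error $s_r$ is supported in $B_r$, is orthogonal to $\mathbb P_3$, and has $L^2$ norm $o(r^{-4})$. For $k=0,1,2$, the function $x_j^ks_r$ is therefore orthogonal to $\mathbb P_{3-k}$. By Poincaré's inequality, every $S\in H^{4-k}$ lies within $Cr^{4-k}\|S\|_{H^{4-k}}$ of $\mathbb P_{3-k}$ in $L^2(B_r)$. Thus

$$\|x_j^ks_r\|_{H^{k-4}}\le Cr^4\|s_r\|_{L^2}\to0,\qquad k=0,1,2.\tag{4.7}$$

*Step 2: the corrector.* Since $d\le3$, multiplication by $\mathbf u$ is bounded on $H^t$ for integers $|t|\le2$. Hence $\mathcal K\psi=\nabla\cdot(\mathbf u\Delta^2\psi)$ is bounded from $H^{t+4}$ to $H^{t-1}$. The norm of $(\kappa\Delta^3-\mu)^{-1}:H^{t-1}\to H^{t+4}$ tends to zero as $\mu\to+\infty$. By a Neumann series, we can fix $\mu$ so that

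$$\mathcal P-\mu:H^{t+4}\to H^{t-2}\quad\text{is an isomorphism for }t=-2,\dots,2.\tag{4.8}$$

Let $\phi_r=(\mathcal P-\mu)^{-1}s_r\in H^6$.

For $\zeta\in C_c^\infty$, the commutator $[\mathcal P,\zeta]$ is bounded from $H^{t+4}$ to $H^{t-1}$. The double commutator $[[\mathcal P,\zeta],\zeta]$ is bounded from $H^2$ to $H^{-2}$. For the part $\mathcal K$, the latter follows from

$$[\mathcal K,\zeta]\psi=\nabla\cdot(\mathbf u[\Delta^2,\zeta]\psi)+(\mathbf u\cdot\nabla\zeta)\Delta^2\psi.$$

We also have the identity

$$\mathcal P(\zeta^2\phi)=\zeta^2\mathcal P\phi+2[\mathcal P,\zeta](\zeta\phi)-[[\mathcal P,\zeta],\zeta]\phi.\tag{4.9}$$

Choose $\zeta_j\in C_c^\infty$ equal to $x_j$ on $G$. Using (4.8) with $t=-2,-1,0$, we obtain

$$\begin{aligned}\|\phi_r\|_{H^2}&\le C\|s_r\|_{H^{-4}},\\\|\zeta_j\phi_r\|_{H^3}&\le C\big(\|x_js_r\|_{H^{-3}}+\|\phi_r\|_{H^2}\big),\\\|\zeta_j^2\phi_r\|_{H^4}&\le C\big(\|x_j^2s_r\|_{H^{-2}}+\|\zeta_j\phi_r\|_{H^3}+\|\phi_r\|_{H^2}\big).\end{aligned}$$

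By (4.7), all three norms tend to zero.

*Step 3: localization.* Take $\chi\in C_c^\infty(G)$ equal to one near $0$, and set $\psi_r=\psi_r^0+\chi\phi_r$. The first term of (4.6) tends to zero. So does the second, by (4.9) with $\Delta^2$ in place of $\mathcal P$. Finally,

$$\mathcal P\psi_r-q_r=\mu\chi\phi_r+[\mathcal P,\chi]\phi_r.$$

The commutator involves $\phi_r$ only on a compact subset of $G\setminus\{0\}$. Near that set, $\phi_r=|x|^{-2}\sum_j\zeta_j^2\phi_r\to0$ in $H^4$. Hence the right side tends to zero in $H^{-1}$. ∎

Write $L=L_y$. Let $\Pi$ be the orthogonal projection of $X^*$ onto the closed subspace $\operatorname{ran}L$, and let $L^\dagger:\operatorname{ran}L\to X$ be a bounded linear right inverse of $L$.

**PROPOSITION 4.3.** *Let $E\subset\Omega$ have positive measure, and let $\lambda=(\boldsymbol\xi,\Phi)\in\ker L^*\setminus\{0\}$ satisfy $\Phi=0$ a.e. on $E$. For every $n$ there is an $n$-dimensional space $Z\subset X\times L^\infty(E)$ such that*

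$$\Pi(Lz-\mathcal Bq)=0\quad\text{and}\quad\mathcal H_\lambda(z)<0\qquad\forall(z,q)\in Z\setminus\{0\}.$$

*Proof. Step 1: the point.* The derivatives of $\Phi$ up to order three vanish a.e. on $E$. By Proposition 2.4 and Lebesgue's theorem, we can place the origin at a density point of $E$ where

$$D_0:=D(\boldsymbol\xi)(0)\ne0,\qquad\|\nabla^3\Phi\|_{L^2(B_r)}=o(r^{d/2}).$$

For small $r$, both $\nabla\Phi$ and $\nabla^2\Phi$ vanish on at least half of $B_r$. Poincaré's inequality, used twice, and the embedding $H^2\subset L^\infty$ give

$$\sup_{B_r}|\nabla\Phi|\le Cr^{2-d/2}\|\nabla^3\Phi\|_{L^2(B_r)}=o(r^2).\tag{4.10}$$

In particular, $|\nabla\Phi|\le C|x|^2$ on a ball $G$ as in Lemma 4.2.

*Step 2: the profiles.* The matrix $D_0$ is symmetric, nonzero and trace free. So there is a unit vector $\mathbf a$ with $D_0\mathbf a\cdot\mathbf a>0$, and after a small perturbation $0<|\mathbf a\cdot\mathbf e|<1$. For $\mathbf k=\mathbf e-(\mathbf a\cdot\mathbf e)\mathbf a\ne\mathbf 0$ we have

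$$|\mathbf k|^2\mathbf e-(\mathbf e\cdot\mathbf k)\mathbf k=|\mathbf k|^2(\mathbf a\cdot\mathbf e)\mathbf a.$$

Take $\Psi=\zeta(x)\cos(N\mathbf k\cdot x)$ with $0\ne\zeta\in C_c^\infty(B_1)$. Then

$$\mathcal A\Psi=-N^2|\mathbf k|^2(\mathbf a\cdot\mathbf e)\Psi\,\mathbf a+O(N).$$

Hence $b(\Psi):=\int D_0\mathcal A\Psi\cdot\mathcal A\Psi>0$ for large $N$. Using $n$ functions $\zeta$ with disjoint supports, we obtain an $n$-dimensional space $\mathcal S\subset C_c^\infty(B_1)$ on which $b$ is positive definite.

*Step 3: the variations.* For $\Psi\in\mathcal S$, take $\psi_r,q_r$ from Lemma 4.2 and set

$$\mathbf v_r=\mathcal A\psi_r,\qquad\theta_r=-\frac\nu\alpha\Delta^2\psi_r,\qquad\varrho_r=L(\mathbf v_r,\theta_r)-\frac\nu\alpha\mathcal Bq_r.$$

The function $\Delta^2\psi_r^0$ is supported in $B_r$ and has $L^2$ norm $O(r^{-2})$. So (4.6) and (4.10) give

$$\mathbf v_r-r^{-d/2}(\mathcal A\Psi)(\cdot/r)\to0\quad\text{and}\quad\theta_r\nabla\Phi\to0\qquad\text{in }L^2.\tag{4.11}$$

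In particular, $\mathbf v_r\rightharpoonup0$ in $L^2$. By (2.2) and (4.5), for $(\mathbf w,S)\in X$,

$$\langle\varrho_r,(\mathbf w,S)\rangle=-\int_G(2D(\mathbf w)\mathbf u+T\nabla S)\cdot\mathbf v_r+\frac\nu\alpha\langle\mathcal P\psi_r-q_r,S\rangle.$$

Since $\mathbf u$ and $T$ are bounded on $G$, we get $\varrho_r\rightharpoonup0$ in $X^*$. Thus $(\mathbf v_r',\theta_r')=-L^\dagger\Pi\varrho_r$ tends to zero weakly in $X$ and strongly in $L^4$. The pair $z_r=(\mathbf v_r+\mathbf v_r',\theta_r+\theta_r')$ satisfies $\Pi(Lz_r-\frac\nu\alpha\mathcal Bq_r)=0$.

Insert $z_r$ into (2.3). Both $D(\boldsymbol\xi)$ and $\nabla\Phi$ belong to $L^2(\Omega)\cap L^\infty(G)$, and $\mathbf v_r$ is supported in $G$ and bounded in $L^2$. The terms containing $\theta_r$ tend to zero by (4.11). The other terms containing $\mathbf v_r'$ or $\theta_r'$ tend to zero by Hölder's inequality. Continuity of $D(\boldsymbol\xi)$ then gives

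$$\mathcal H_\lambda(z_r)=-\int D(\boldsymbol\xi)\mathbf v_r\cdot\mathbf v_r+o(1)\to-b(\Psi).$$

These are quadratic forms on the finite-dimensional space $\mathcal S$, so $\Psi\mapsto\mathcal H_\lambda(z_r)$ is negative definite for some small $r$. The map $\Psi\mapsto(z_r,\frac\nu\alpha q_r)$ is then injective, and its image is the required space. ∎

*Proof of Theorem 4.1.* Write $(\hat y,\hat c)$ for the optimal solution. Put $L=L_{\hat y}$ and $m=\dim\ker L^*$.

*Step 1: finitely many free directions.* By (4.1), the set $E=\{Q_a+\eta\le\hat Q\le Q_b-\eta\}$ has positive measure for some $\eta>0$. The set

$$\Sigma=\{\lambda\in\ker L^*:\|\lambda\|_X=1,\ \Phi=0\text{ a.e. on }E\}$$

is compact. Negative definiteness of $\mathcal H_\lambda$ on a fixed finite-dimensional space is an open condition on $\lambda$. Hence there are finitely many spaces $Z_i$ from Proposition 4.3, each of dimension $m+1$, such that for every $\lambda\in\Sigma$ the form $\mathcal H_\lambda$ is negative definite on one of them.

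Let $\mathcal E\subset L^\infty(E)$ be the span of their source components, equipped with the $L^2$ norm. If $\Sigma$ is empty, take $\mathcal E=\{0\}$. Put $\mathcal C'=\frac12(\hat c+\mathcal C)$. Since $\mathcal E$ is finite dimensional, $\hat c+2q\in\mathcal C$ for all small $q\in\mathcal E$. By convexity, $\mathcal C'+q\subset\mathcal C$ for these $q$.

*Step 2: penalization.* Let $w=(y,c,q)\in Y\times\mathcal C'\times\mathcal E$ and $\hat w=(\hat y,\hat c,0)$. Choose $\rho>0$ so small that, for $\|w-\hat w\|\le\rho$, we have $c+q\in\mathcal C$ and $(y,c+q)$ lies in the neighborhood where $(\hat y,\hat c)$ is minimal. On this closed, bounded, convex set, the weakly lower semicontinuous functional

$$J_\varepsilon(w)=\mathcal J(y,c+q)+\|w-\hat w\|^2+\frac1{2\varepsilon}\|\mathcal F(y)-\mathcal B(c+q)\|_{X^*}^2$$

has a minimizer $w_\varepsilon=(y_\varepsilon,c_\varepsilon,q_\varepsilon)$, and $J_\varepsilon(w_\varepsilon)\le\mathcal J(\hat y,\hat c)$.

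Suppose $w_\varepsilon\rightharpoonup(y,c,q)$ along a sequence $\varepsilon\to0$. Then $(y,c+q)\in\mathcal U_{\rm ad}$, and

$$\mathcal J(y,c+q)+\limsup\|w_\varepsilon-\hat w\|^2\le\mathcal J(\hat y,\hat c)\le\mathcal J(y,c+q).$$

Hence $w_\varepsilon\to\hat w$ strongly. The constraint $\|w-\hat w\|\le\rho$ is inactive for small $\varepsilon$, and $L_\varepsilon:=L_{y_\varepsilon}\to L$ in norm.

Let $\lambda_\varepsilon\in X$ be the Riesz representative of $\varepsilon^{-1}(\mathcal F(y_\varepsilon)-\mathcal B(c_\varepsilon+q_\varepsilon))$. With the derivatives of $\mathcal J$ taken at $(\hat y,\hat c)$, the first-order conditions give

$$L_\varepsilon^*\lambda_\varepsilon=-\mathcal J_y+o(1),\qquad(\mathcal J_c-\mathcal B^*\lambda_\varepsilon+o(1),c-c_\varepsilon)\ge0\quad\forall c\in\mathcal C'.\tag{4.12}$$

The terms $o(1)$ tend to zero in norm.

Now let $(z,q)\in X\times\mathcal E$ satisfy $L_\varepsilon z=\mathcal Bq$. Along $w_\varepsilon+t(z,0,q)$, the residual in the penalty changes by exactly $t^2\mathcal N(z)$. The coefficient of $t^2$ in $J_\varepsilon$ is nonnegative, so

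$$\mathcal H_{\lambda_\varepsilon}(z)\ge-C\big(\|z\|_X^2+\|q\|_{L^2}^2\big),\tag{4.13}$$

with $C$ independent of $\varepsilon$.

*Step 3: the multipliers are bounded.* Suppose $\|\lambda_\varepsilon\|_X\to\infty$ along a sequence, and put $\tilde\lambda_\varepsilon=\lambda_\varepsilon/\|\lambda_\varepsilon\|_X$. By (4.12), $L^*\tilde\lambda_\varepsilon\to0$. Since $L^*$ is Fredholm, a subsequence converges strongly to a unit vector $\lambda=(\boldsymbol\xi,\Phi)\in\ker L^*$.

The inequality in (4.12) yields $\langle\mathcal B(c-\hat c),\lambda\rangle\le0$ for all $c\in\mathcal C$. The choice $c=\hat c+\eta\mathbf 1_E\operatorname{sign}\Phi$ shows that $\lambda\in\Sigma$. Fix $i$ such that $\mathcal H_\lambda$ is negative definite on $Z_i$.

The operators $\Pi L_\varepsilon L^\dagger$ converge in norm to the identity on $\operatorname{ran}L$. For $(z,q)\in Z_i$, put

$$K_\varepsilon z=z-L^\dagger(\Pi L_\varepsilon L^\dagger)^{-1}\Pi(L_\varepsilon-L)z.$$

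Then $K_\varepsilon\to I$ in norm and $\Pi(L_\varepsilon K_\varepsilon z-\mathcal Bq)=0$. So the linear map $(z,q)\mapsto L_\varepsilon K_\varepsilon z-\mathcal Bq$ sends $Z_i$, of dimension $m+1$, into $\ker\Pi$, of dimension $m$. It annihilates some unit vector $(z^\varepsilon,q^\varepsilon)$.

Apply (4.13) to $(K_\varepsilon z^\varepsilon,q^\varepsilon)$, divide by $\|\lambda_\varepsilon\|_X$, and pass to a convergent subsequence. We obtain a unit vector $(z,q)\in Z_i$ with $\mathcal H_\lambda(z)\ge0$, a contradiction.

*Step 4: the limit.* A subsequence of $\lambda_\varepsilon$ now converges weakly to some $(\boldsymbol\xi,\Phi)\in X$. Since $c_\varepsilon\to\hat c$ strongly, we can pass to the limit in (4.12). Together with de Rham's theorem, this gives (4.2)–(4.4).

Finally, let $\partial\Omega\in C^2$. The global Stokes estimates [8, Section IV.6] give $\hat{\mathbf u}\in\mathbf H^2(\Omega)$, as in Proposition 2.1, and hence $\Delta\Phi\in L^2(\Omega)$. The drift term in (4.3) vanishes when tested with $(\pm\Phi-k)^+$, $k\ge0$, and the source is in $L^2$ with $2>d/2$. Stampacchia's truncation argument therefore gives $\Phi\in L^\infty(\Omega)$. By (4.2), $\nu\Delta\boldsymbol\xi+\nabla\sigma\in\mathbf L^2(\Omega)$, so $\boldsymbol\xi\in\mathbf H^2(\Omega)$ and $\sigma\in H^1(\Omega)$. ∎

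### 4.2. *An Optimal Solution without Multipliers*

Theorem 4.1 says that an optimal solution either has multipliers or is bang-bang, meaning that $\hat Q\in\{Q_a,Q_b\}$ a.e. In the second case multipliers may fail to exist. A scalar example is given in [17]. Ours is a conduction state at the energy stability threshold of Joseph [10].

**PROPOSITION 4.4.** *There are a smooth planar domain $\Omega$, a disk $\omega\Subset\Omega$, and data with $Q_a=0$, $Q_b=\mathbf 1_\omega$ and $\mathcal V$ a single point, for which (3.1) has an optimal solution at which (4.2)–(4.3) has no solution.*

*Proof.* Take $\Omega=\{1<|x|<1+\varepsilon\}$, $\Gamma_D=\partial\Omega\cap\{x_1\le0\}$, $\nu=\kappa=1$, $\mathbf e=(0,1)$ and $\mathbf f=\mathbf 0$. Define $\alpha$ by

$$\frac1\alpha=\max_{0\ne z=(\mathbf v,\theta)\in X}\frac{2(\theta,v_2)}{\|z\|_X^2}.$$

The pair $\mathbf v=(|x|-1)(1+\varepsilon-|x|)(-x_2,x_1)$, $\theta=\varepsilon x_1^+$ has quotient at least $c\varepsilon$, with $c>0$. The maximum is thus positive, and it is attained by compactness.

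The fields $\mathbf v=(-\partial_2\psi,\partial_1\psi)$ with $\psi\in H_0^2(\Omega)$ form a subspace of codimension one in $\mathbf V$. For them, Poincaré's inequality across the annulus gives

$$|(\theta,v_2)|=|(\partial_1\theta,\psi)|\le C\varepsilon^2\|z\|_X^2.$$

Fix $\varepsilon$ so small that no maximizer has such a velocity.

Put $\hat{\mathbf u}=\mathbf 0$, $\hat T=-\alpha x_2$, $\hat Q=0$, $h=\hat T|_{\Gamma_D}$ and $\mathcal V=\{\partial\hat T/\partial\mathbf n\}$. This state is admissible. Its linearization $L$ is symmetric, and

$$\langle Lz,z\rangle=\|z\|_X^2-2\alpha(\theta,v_2)\ge0.$$

The nonzero elements of $\ker L$ are the maximizers. By the choice of $\varepsilon$, the kernel is spanned by one unit vector $z_*=(\mathbf v_*,\theta_*)$, and $\theta_*\ne0$. After a change of sign, there is a disk $\omega\Subset\Omega$ with $\theta_*>0$ on $\overline\omega$.

Take $\beta_1=0$, $\beta_2=1$ and $T_d=\hat T-\theta_*$. Testing (4.2)–(4.3) with $z_*$ would give $\|\theta_*\|_{L^2}^2=0$. Hence these equations have no solution.

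It remains to prove local optimality. An admissible pair with state $\hat y+z$ and source $Q$ satisfies

$$Lz+\mathcal N(z)=\mathcal BQ,\qquad0\le\langle Lz,z\rangle=(Q,\theta),\tag{4.14}$$

and its cost is at least $\mathcal J(\hat y,\hat c)+(\theta,\theta_*)$. If optimality fails, there are such pairs $(z_n,Q_n)\to0$ with $(\theta_n,\theta_*)<0$. Put $t_n=\|z_n\|_X>0$.

Testing (4.14) with $z_*$ gives $\|Q_n\|_{L^1}=O(t_n^2)$. Since $0\le Q_n\le1$, we get $\|Q_n\|_{L^{3/2}}=O(t_n^{4/3})$. Thus $L(z_n/t_n)\to0$, and the sign condition forces $z_n/t_n\to-z_*$ in $X$. Moreover,

$$-\Delta\theta_n=\alpha v_{n,2}-\mathbf v_n\cdot\nabla\theta_n+Q_n,$$

so $\theta_n/t_n$ is bounded in $W^{2,3/2}_{\rm loc}$ and converges to $-\theta_*$ uniformly on $\overline\omega$. For large $n$ we have $\theta_n<0$ on $\omega$, and (4.14) forces $Q_n=0$.

It follows that $Lz_n=0$ and $\mathcal N(z_n)=0$. In particular, $\mathbf v_n\cdot\nabla\theta_n=0$. Therefore

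$$t_n^2=2\alpha(\theta_n,\mathbf v_n\cdot\nabla x_2)=-2\alpha(\mathbf v_n\cdot\nabla\theta_n,x_2)=0,$$

a contradiction. ∎

### 4.3. *The Optimality System*

Let $P_{\mathcal V}$ be the metric projection onto $\mathcal V$ in $L^2(\Gamma_N)$. Inequality (4.4) is equivalent to

$$\hat Q=\max\{Q_a,\min\{Q_b,\Phi/\gamma\}\},\qquad\hat g=P_{\mathcal V}(\kappa\Phi/\delta).$$

For a free source on a measurable set $\omega$ of positive measure, condition (4.1) holds automatically. In that case, for $d=2$ or $3$, every optimal solution satisfies the following system, in the weak sense, with some $(\boldsymbol\xi,\Phi,\sigma)$:

$$\begin{aligned}
&-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\alpha T\mathbf e+\mathbf f,\qquad\nabla\cdot\mathbf u=0,\\
&-\kappa\Delta T+\mathbf u\cdot\nabla T=\gamma^{-1}\mathbf 1_\omega\Phi,\\
&-\nu\Delta\boldsymbol\xi-(\mathbf u\cdot\nabla)\boldsymbol\xi+\textstyle\sum_j\xi_j\nabla u_j+\Phi\nabla T+\beta_1\operatorname{curl}^2\mathbf u=\nabla\sigma,\qquad\nabla\cdot\boldsymbol\xi=0,\\
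&-\kappa\Delta\Phi-\mathbf u\cdot\nabla\Phi-\alpha\boldsymbol\xi\cdot\mathbf e+\beta_2(T-T_d)=0,\\
&\mathbf u=\boldsymbol\xi=\mathbf 0\ \text{ on }\partial\Omega,\qquad T=h,\ \ \Phi=0\ \text{ on }\Gamma_D,\\
&\partial T/\partial\mathbf n=P_{\mathcal V}(\kappa\Phi/\delta),\ \ \partial\Phi/\partial\mathbf n=0\ \text{ on }\Gamma_N.
\end{aligned}\tag{4.15}$$

The case $d=2$, $\omega=\Omega$, $(\beta_1,\beta_2)=(1,0)$ is the system of [12]. The requirement that $\omega$ have positive measure cannot be removed: the solution in Proposition 4.4 remains optimal, and without multipliers, when $Q_b$ is replaced by zero.
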